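# Assortment Optimization Without Global Shadow Prices: Exact Worst-Case Ratios in the Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized assortment optimization when market segments share inventory but cannot all see one another's decisions. Zhu et al. (2026) report that such a decomposition earns far less than optimization with global shadow prices. We determine how far it can be improved in the worst case. Demand is adversarial, revenue is measured in the fluid model, overbooked demand is lost, and a known partial order specifies who sees whom.

When each product has its own inventory, we find the exact best fraction of the sales-based linear programming optimum for every finite partial order. A deterministic bid-price policy attains this fraction, and no randomized policy exceeds it, even with multinomial logit customers and equal prices. For one batch of $S\ge2$ segments, the fraction is $1-(1+1/\sqrt{S-1})^{-2}\sim2/\sqrt S$, whereas separate linear programs with full or evenly split inventory guarantee only $1/S$. With arbitrarily many batches, it is $\min\{1-1/e,\ 1-(1+1/\sqrt S)^{-2}\}$. For one batch with bundles of at most $d\ge2$ resources and optimal rationing, the best fraction falls to $1/((1-1/d)S+O(1))$.

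## 1. Introduction

Large retail platforms often divide their customers into segments and compute recommendations for each segment separately. The segments draw on the same stock, but they learn of one another's sales only after a delay. Several segments may therefore promise the same unit of a product while other products go unsold.

Zhu et al. (2026) study this practice under the name *market segmentation decomposition* (MSD). They propose a parallel primal-dual method for the sales-based linear program (SBLP) and use its shadow prices in a *global optimization* (GO) policy. In their ZOZOTOWN case study, GO earns about 1.8 times the revenue of MSD with 5 segments, and about 4.5 times with 50 segments. They attribute the gap to local shadow prices that are nearly zero, which lead the segments to overbook scarce products.

That comparison concerns one decentralized policy. Part of the gap may come from its design and part from the information that the segments lack. Only the second part is unavoidable. This leads to our question:

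*What fraction of the globally optimal revenue can the best decentralized policy guarantee, and how does it depend on who sees whose decisions?*

### 1.1. Our Contributions

We describe the flow of information by a known partial order on the decisions. This covers parallel segments, batches, delayed inventory updates, and servers that synchronize at irregular times. Throughout, demand is adversarial and overbooked demand is lost. Revenue is measured in the fluid model unless stated otherwise.

Our main result is an exact formula for the best guarantee on *every finite partial order*, when each product has its own inventory. The formula involves a polynomial that counts the chains of the order. Theorem 1 attains it by replacing each local capacity constraint with a logarithmic barrier. Theorem 2 gives a matching hard instance, which applies even to policies with shared randomness, unlimited computation, and all the data of earlier decisions.

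For batched MSD, the formula shows that the unavoidable loss with $S$ segments is a factor asymptotic to $\sqrt S/2$. The two obvious decompositions into linear programs lose a factor of $S$. The classical online guarantee $1-1/e$ survives with two uncoordinated segments per batch, but fails with three once there are two batches. The same ratios govern realized sales as inventories grow.

We also treat two extensions. For one batch with bundles of at most $d\ge2$ resources and optimal rationing, the unavoidable factor is $(1-1/d)S$, up to an additive term of at most one. If every customer buys with probability at most $\theta$, the unavoidable relative loss is asymptotic to $\theta$ as $\theta/S\to0$ with $S\ge2$.

Our results concern information rather than computation. They do not use the convergence analysis of Zhu et al.

### 1.2. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the policy, the matching impossibility result, and their consequences. Section 5 gives the extensions, and Section 6 concludes. All proofs are in the Appendix.

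## 2. Related Work

The SBLP is due to Gallego et al. (2015), who proved its equivalence to the choice-based linear program. We take the batched MSD setting and its overbooking mechanism from Zhu et al. (2026), whose comparison of GO and MSD is experimental.

When every decision sees all earlier ones, the problem is online allocation. The ratio $1-1/e$ appears in Karp et al. (1990) and Mehta et al. (2007), and for personalized assortments in Golrezaei et al. (2014). Our accounting follows the primal-dual approach of Buchbinder et al. (2007).

The closest exact result is that of Feng and Niazadeh (2022). They obtain the optimal ratio $1-(1-1/T)^T$ for $T$ fully coordinated batches, using convex programs with stage-dependent polynomial regularizers. Lindermayr et al. (2026) add predictions to that model. These information orders are chains. We borrow the idea of regularizing each local program, and we recover the Feng–Niazadeh ratio as a special case. Our price update has the form of the multiplier update in Polyak's (1992) modified barrier method. To our knowledge, the literature gives no exact ratio for an order other than a chain.

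Linear programming with dispersed information goes back to Papadimitriou and Yannakakis (1993). Gharesifard and Smith (2018) and Grimsman et al. (2018) analyze greedy submodular maximization on information graphs. On an order with at most $S$ mutually incomparable decisions, the latter paper's worst-case guarantee is of order $1/S$. Dobzinski et al. (2014) show that $S$ unit-demand bidders who each name one random acceptable item obtain an $O(\sqrt S)$ approximation. They prove a nearly matching bound by hiding a private item among common ones. The square-root order is thus known in that special case. Our hard instance combines their hidden-item idea with the nested instances of online matching.

Our bundle instance uses induced matchings to hide information, following Goel et al. (2012) and Assadi et al. (2016). It adapts a hypercube construction of the kind found in Fox et al. (2017). The bundle guarantee averages offline optimal solutions, an idea familiar from stochastic matching (see Tang et al. 2022).

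## 3. Model Setup and Problem Formulation

There are $m$ products. Product $j$ has price $r_j>0$ and capacity $c_j>0$. Each customer $i$ has unit arrival rate and multinomial logit (MNL) weights $w_{i0}>0$ and $w_{ij}\ge0$. When shown an assortment $A$, she chooses $j\in A$ with probability
$$\frac{w_{ij}}{w_{i0}+\sum_{k\in A}w_{ik}}.$$
The customers are divided among a finite nonempty set $V$ of *decision units*. A unit might be one segment in one batch.

### 3.1. SBLP

Let $Y_v\subset\mathbb R_+^m$ consist of the vectors $(\sum_i y_{ij})_{j\in[m]}$, where $i$ ranges over the customers of unit $v$ and
$$\sum_{j=0}^m y_{ij}=1,\qquad w_{i0}y_{ij}\le w_{ij}y_{i0},\qquad y_{ij}\ge0 .$$
By Gallego et al. (2015), $Y_v$ is exactly the set of expected demand vectors that randomized assortments can generate. It is compact and convex. It is also *down-closed*: if $0\le y'\le y\in Y_v$, then $y'\in Y_v$, because moving mass from $y_{ij}$ to $y_{i0}$ preserves the constraints.

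Our benchmark is the global SBLP,
$$\mathrm{OPT}=\max\Big\{\sum_{v\in V} r\cdot y_v:\ y_v\in Y_v,\ \sum_{v\in V}y_v\le c\Big\}.$$

### 3.2. Decentralized Policies

An *information order* is a strict partial order $P=(V,\prec)$, where $u\prec v$ means that $v$ has heard from $u$. Transitivity says that information can be forwarded. A *chain* is a set of pairwise comparable units. Two incomparable units are *concurrent*, and the *width* of $P$ is the largest number of pairwise concurrent units. A unit is *maximal* if it precedes no other unit.

All units know $P$, $r$ and $c$, and they may share a random seed. A *policy* chooses each plan $y_v\in Y_v$ from this common information and the customer data of the units $u\preceq v$. Demand beyond capacity is lost, so the fluid revenue is
$$\mathrm{Rev}=\sum_{j}r_j\min\Big\{c_j,\sum_{v}y_{vj}\Big\}.$$
The best guarantee on $P$ is
$$\rho(P)=\sup_{\text{policies}}\ \inf_{\text{instances with }\mathrm{OPT}>0}\ \frac{\mathbb E[\mathrm{Rev}]}{\mathrm{OPT}}.$$

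MSD with $S$ segments and $T$ batches has the order $P_{S,T}$ on $[S]\times[T]$, in which $(s,t)\prec(s',t')$ exactly when $t<t'$. A central planner earns $\mathrm{OPT}$ in a single batch. Hence $1/\rho(P_{S,1})$ is the worst-case advantage of global optimization over the best decomposition.

## 4. Methodology Framework and Analysis

For $x\in[0,1)^V$, write $\xi_v=x_v/(1-x_v)$ and $\xi^C=\prod_{v\in C}\xi_v$. Define the *chain polynomial*
$$Z_P(x)=\sum_{C\text{ a chain of }P}\xi^C,$$
where the empty chain contributes $1$. The quantity that governs the problem is
$$\ell(P)=\sup\left\{\frac{\sum_v x_v}{Z_P(x)}:\ x\in[0,1)^V,\ x_v=0\text{ for some maximal unit }v\right\}.\tag{1}$$
Since $Z_P(x)\ge1+\sum_vx_v$, we have $\ell(P)<1$. A single unit has $\ell(P)=0$ and can solve the SBLP itself. In every other case, $\ell(P)>0$.

### 4.1. The Primal-Dual Policy

Each product starts with a bid price equal to a fraction $\alpha$ of its selling price. Each unit adds the price increments that it has heard about and solves a local problem.

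> **Algorithm 1: Barrier bid-price control**
>
> **Input:** a parameter $\alpha\in(0,1)$.
>
> **For** each unit $v$, after its predecessors:
>
> 1. Form the inherited prices $b_{vj}=\alpha r_j+\sum_{u\prec v}\delta_{uj}$.
> 2. Choose $y_v$ to maximize $\sum_j\big[r_jy_j+b_{vj}c_j\ln(1-y_j/c_j)\big]$ over $y\in Y_v$ with $y<c$.
> 3. Set the local prices $\eta_{vj}=b_{vj}/(1-y_{vj}/c_j)$.
> 4. Publish the increments $\delta_{vj}=\eta_{vj}-b_{vj}$.

The maximizer in Step 2 exists and is unique, because $0$ is feasible and the objective is strictly concave and tends to $-\infty$ near capacity. Its gradient at $y_v$ is $r-\eta_v$, so $y_v$ is a best response to the bid prices $\eta_v$. Unlike a linear programming shadow price, $\eta_{vj}$ rises as soon as the unit starts to use product $j$. On $P_{S,T}$, the only coordination needed is to sum the increments after each batch.

**Lemma 1.** *Fix a product $j$ and let $x_v=y_{vj}/c_j$. Then*
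$$\delta_{vj}=x_v\eta_{vj}=\alpha r_j\sum_{C:\ \max C=v}\xi^C,\qquad\text{and hence}\qquad \alpha r_j+\sum_v\delta_{vj}=\alpha r_jZ_P(x),$$
*where $C$ ranges over nonempty chains.*

Thus $Z_P(x)$ is the factor by which the product's price rises in total. Increases compound along a chain, but they only add across concurrent units.

### 4.2. Optimality Guarantees

**Theorem 1 (Guarantee).** *For every information order $P$ and every $\alpha\in(0,1)$ with $\alpha\ge\ell(P)$, Algorithm 1 earns $\mathrm{Rev}\ge(1-\alpha)\mathrm{OPT}$ on every instance.*

**Theorem 2 (Matching Impossibility).** *For every information order $P$, every randomized policy and every $\varepsilon>0$, some instance has*
$$\mathbb E[\mathrm{Rev}]\le(1-\ell(P)+\varepsilon)\,\mathrm{OPT}$$
*and $\mathrm{OPT}>0$. All its prices and capacities equal $1$, and all its product weights lie in $\{0,1\}$. Together with Theorem 1, this gives*
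$$\rho(P)=1-\ell(P).$$

The proofs are in Appendices A.2 and A.3, and they use the chain polynomial in different ways. In Theorem 1, the starting price must be high enough for the accumulated price to pay for any overbooking. In Theorem 2, each chain labels a group of products, so $Z_P(x)$ measures the total stock. The sum $\sum_vx_v$ then measures the demand wasted on products that would have sold out anyway.

**Remark 1.** Theorem 1 uses only that each $Y_v$ is compact, convex and down-closed. It therefore holds for any choice model and any limit on assortment size. One takes $Y_v$ to be the down-closure of the achievable expected demands and implements a demand vector that dominates $y_v$.

### 4.3. Parallel Segments

For batched MSD, formula (1) simplifies as follows.

**Corollary 1.**

1. *For $S\ge2$, $\ \rho(P_{S,1})=1-\big(1+1/\sqrt{S-1}\big)^{-2}$.*
2. *For $S\ge3$ and $T\ge2$, $\ \rho(P_{S,T})=1-\big(1+1/\sqrt S\big)^{-2}$.*
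3. *For every $T$, $\ 1-1/e\le\rho(P_{2,T})\le\rho(P_{1,T})=1-(1-1/T)^T$.*

*In particular, $\inf_T\rho(P_{S,T})=\min\{1-1/e,\ 1-(1+1/\sqrt S)^{-2}\}$ for every $S\ge1$.*

Over a long horizon, a second uncoordinated segment costs nothing in the worst case. With three or more segments, two batches are already as hard as any larger number. The next corollary extends these observations to general orders.

**Corollary 2.**

1. *If $P$ has width $S$, then $1/(1+\sqrt{S/2})\le\rho(P)\le2/\sqrt S$.*
2. *We have $\rho(P)\ge1-1/e$ if and only if, after deleting any one maximal unit, every remaining unit is concurrent with at most one other.*

For example, suppose at least four units act in sequence, and each misses only the decision immediately before its own. Then $1-1/e$ is already unattainable.

The two obvious decompositions into linear programs do much worse than Algorithm 1.

**Proposition 1.** *On $P_{S,1}$, suppose every segment solves its own SBLP with capacity $c$, or every segment solves it with capacity $c/S$. Either policy has worst-case ratio exactly $1/S$.*

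### 4.4. Mapping Planned Sales to Realized Sales

A plan is implemented by showing each customer an independent random assortment. If $N_j$ customers choose product $j$, the *realized revenue* is $\sum_jr_j\min\{c_j,N_j\}$.

**Proposition 2.** *Let $|V|\ge2$ and $c_{\min}=\min_jc_j\ge1$. With $\alpha=\ell(P)$, Algorithm 1 has expected realized revenue at least*
$$\Big(1-\frac1{2\sqrt{c_{\min}}}\Big)\rho(P)\,\mathrm{OPT}.$$
*Conversely, the impossibility bound of Theorem 2 holds for realized revenue with all capacities equal to any given positive integer. This remains true if units observe the choices of their predecessors' customers.*

### 4.5. Numerical Comparison

**Table 1.** Worst-case fraction of the global optimum.

| Number of segments $S$ | 2 | 3 | 5 | 10 | 25 | 50 |
|---|---|---|---|---|---|---|
| Separate linear programs, one batch | 0.500 | 0.333 | 0.200 | 0.100 | 0.040 | 0.020 |
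| Best policy, one batch | 0.750 | 0.657 | 0.556 | 0.438 | 0.310 | 0.234 |
| Best policy, arbitrarily many batches | 0.632 | 0.598 | 0.523 | 0.423 | 0.306 | 0.232 |

For $S=5,10,25,50$, Zhu et al. (2026, Table 2) report MSD revenues equal to about $0.55$, $0.43$, $0.32$ and $0.22$ of the GO revenue. Algorithm 1 suffers losses of that size only on its worst instances. The numerical agreement may be a coincidence, since their figures come from particular policies on one data set. We have not tested Algorithm 1 on their data.

## 5. Extensions

### 5.1. Extension 1: Network Revenue Management with Bundles

Zhu et al. also consider products that are bundles of shared resources. Let $\tilde B$ be the $0$–$1$ incidence matrix, and let $c$ now denote the resource capacities. Product $j$ uses one unit of each resource in a nonempty set $B_j$ of size at most $d$. After the segments act, the platform keeps the most valuable feasible part of the demand:
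$$\mathrm{Rev}=\max\Big\{r\cdot z:\ 0\le z\le\sum_vy_v,\ \tilde Bz\le c\Big\}.$$
This is the most favorable rationing rule. The benchmark has the capacity constraint $\tilde B\sum_vy_v\le c$. Let $\rho_S^{(d)}$ be the best guarantee on $P_{S,1}$.

**Theorem 3.** *For all $S\ge2$ and $d\ge2$,*
$$\Big(1-\frac1d\Big)S+\frac1d\ \le\ \frac1{\rho_S^{(d)}}\ \le\ \min\Big\{S,\ \Big(1-\frac1d\Big)S+1\Big\}.$$

Bundles of two resources already raise the worst-case advantage of global optimization from about $\sqrt S/2$ to about $S/2$. With unrestricted bundle sizes the advantage is exactly $S$, and separate linear programs are optimal among decentralized policies. The policy behind the bound $(1-1/d)S+1$ comes from a minimax argument, and we make no claim about its running time.

### 5.2. Extension 2: Bounded Purchase Probabilities

The customers in Theorem 2 almost always buy. Suppose instead that each customer buys with probability at most $\theta\in(0,1)$, even when shown every product. Let $\rho_\theta(P)$ be the best guarantee on such instances, without bundles.

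**Theorem 4.** *If $P$ has width $S\ge2$, then*
$$\frac{\theta}{\big(1+\sqrt{\theta/(S-1)}\big)^2}\ \le\ 1-\rho_\theta(P)\ \le\ \theta .$$
*The upper bound is guaranteed by showing every product to every customer.*

When $\theta/S$ is small, no decentralized policy has a substantially better guarantee than showing everything. For $\theta=0.05$ and $S=10$, the unavoidable worst-case loss lies between $4.3\%$ and $5\%$.

## 6. Conclusions and Future Research

In the fluid model with adversarial demand and product-level inventories, the cost of missing information is exactly $\ell(P)$. Barrier bid prices incur no further loss. They reduce the worst-case factor for $S$ segments from $S$ to about $\sqrt S/2$, and no policy can reduce it more. With bundles, the factor remains linear in $S$.

Several questions remain open. Theorems 3 and 4 leave lower-order gaps, and we do not know the exact ratio for realized sales with small inventories. It would also be useful to treat stationary demand, and customers who substitute after a failed checkout.

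## References

Assadi S, Khanna S, Li Y, Yaroslavtsev G (2016) Maximum matchings in dynamic graph streams and the simultaneous communication model. *Proc. SODA*.

Buchbinder N, Jain K, Naor J (2007) Online primal-dual algorithms for maximizing ad-auctions revenue. *Proc. ESA*.

Dilworth RP (1950) A decomposition theorem for partially ordered sets. *Ann. Math.* 51.

Dobzinski S, Nisan N, Oren S (2014) Economic efficiency requires interaction. *Proc. STOC*. arXiv:1311.4721.

Feng Y, Niazadeh R (2022) Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Fox J, Huang H, Sudakov B (2017) On graphs decomposable into induced matchings of linear sizes. *Bull. London Math. Soc.* 49.

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Oper. Res.* 63(1).

Gharesifard B, Smith SL (2018) Distributed submodular maximization with limited information. *IEEE Trans. Control Network Systems* 5(4).

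Goel A, Kapralov M, Khanna S (2012) On the communication and streaming complexity of maximum bipartite matching. *Proc. SODA*.

Golrezaei N, Nazerzadeh H, Rusmevichientong P (2014) Real-time optimization of personalized assortments. *Management Sci.* 60(6).

Grimsman D, Ali MS, Hespanha JP, Marden JR (2018) The impact of information in distributed submodular maximization. arXiv:1807.10639.

Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proc. STOC*.

Lindermayr A, Megow N, Paul L (2026) Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837.

Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *J. ACM* 54(5).

Papadimitriou CH, Yannakakis M (1993) Linear programming without the matrix. *Proc. STOC*.

Polyak R (1992) Modified barrier functions (theory and methods). *Math. Programming* 54.

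Scarf H (1958) A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*.

Tang ZG, Wu H, Wu J (2022) (Fractional) online stochastic matching via fine-grained offline statistics. arXiv:2204.06851.

Zhu D, Qin H, Lee C, Saito Y, Kawashima T, Fukumizu K (2026) Huge-scale assortment optimization with customer choice: A parallel primal-dual approach. arXiv:2602.22421.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

Drop the index $j$. Since $\eta_v=b_v/(1-x_v)$,
$$\delta_v=x_v\eta_v=\xi_vb_v=\xi_v\Big(\alpha r+\sum_{u\prec v}\delta_u\Big).$$
A chain with largest element $v$ is either $\{v\}$ or the result of appending $v$ to a chain whose largest element precedes $v$. Induction along $\prec$ gives the formula for $\delta_v$. Summing over $v$ counts each nonempty chain once. ∎

### A.2. Proof of Theorem 1

Let $(y_v^*)$ solve the global SBLP.

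*Step 1: local optimality.* For any $y\in Y_v$, a short step from $y_v$ toward $y$ stays in the domain of Step 2 of the algorithm. Hence $(r-\eta_v)\cdot(y-y_v)\le0$. Take $y$ to be $y_v^*$ with the coordinates where $r_j<\eta_{vj}$ set to zero. This vector lies in $Y_v$, so
$$\sum_j(r_j-\eta_{vj})^+y^*_{vj}\le\sum_j(r_j-\eta_{vj})y_{vj}.\tag{2}$$

*Step 2: one product.* Fix $j$, and measure prices in units of $r_j$ and quantities in units of $c_j$. Write $x_v$ and $x_v^*$ for the normalized plans, $X=\sum_vx_v$, and $Z=Z_P(x)$. We claim that
$$\alpha Z+(1-\eta_v)^+\ge\max\{1,X\}\qquad\text{for every }v.\tag{3}$$
By Lemma 1, $\alpha Z\ge\alpha+\sum_{u\preceq v}\delta_u=\eta_v$. The left side of (3) is therefore at least $1$.

Now choose a maximal unit $u\succeq v$. Increments are nonnegative, so $\eta_u\ge\eta_v$. Let $x'$ be $x$ with coordinate $u$ set to zero. Every chain containing $u$ has $u$ as its largest element, so Lemma 1 gives
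$$\alpha Z=\alpha Z_P(x')+x_u\eta_u.$$
The vector $x'$ is admissible in (1), and $\alpha\ge\ell(P)$, so $\alpha Z_P(x')\ge X-x_u$. Therefore
$$\alpha Z+(1-\eta_v)^+\ge X-x_u(1-\eta_u)+(1-\eta_u)^+\ge X,$$
which proves (3).

*Step 3: accounting.* Put $M=\min\{1,X\}-\sum_vx_v(1-\eta_v)$. By Lemma 1,
$$M=\min\{1,X\}-X+\alpha Z-\alpha=1-\alpha+\alpha Z-\max\{1,X\}.$$
Thus (3) says that $M+(1-\eta_v)^+\ge1-\alpha$ for every $v$. Since $\eta_v\ge\alpha$, it follows that $M\ge0$. Using $\sum_vx_v^*\le1$, we obtain
$$M+\sum_vx_v^*(1-\eta_v)^+\ge\sum_vx_v^*\big(M+(1-\eta_v)^+\big)\ge(1-\alpha)\sum_vx_v^*.$$
Multiply by $r_jc_j$ and sum over the products. In the original units,
$$\mathrm{Rev}+\sum_v\sum_j\big[(r_j-\eta_{vj})^+y_{vj}^*-(r_j-\eta_{vj})y_{vj}\big]\ge(1-\alpha)\mathrm{OPT}.$$
The double sum is nonpositive by (2). ∎

### A.3. Proof of Theorem 2

Fix a maximal unit $v_0$ and a rational $x\in[0,1)^V$ with $x_{v_0}=0$. Choose a positive integer $N$ such that $N\xi^C$ is an integer for every chain $C$.

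*Products.* There are $m=NZ_P(x)$ products, each with price and capacity $1$. Label them with chains uniformly at random, subject to exactly $N\xi^C$ products receiving label $C$. Let $O_0$ be the $N$ products with the empty label. Let $O_v$ be the products whose label has smallest element $v$. These sets partition the products. Define
$$A_v=O_0\cup\bigcup_{u\succeq v}O_u.$$
Then $A_u\supseteq A_v$ whenever $u\preceq v$. Also $O_{v_0}=\emptyset$, and $A_{v_0}=O_0$ because $v_0$ is maximal.

The labels in $A_v$ come in pairs $C$ and $C\cup\{v\}$, where $C$ is a possibly empty chain strictly above $v$. The second label occurs $\xi_v$ times as often as the first. Hence
$$|O_v|=\frac{\xi_v}{1+\xi_v}|A_v|=x_v|A_v|.\tag{4}$$

*Customers.* Each unit $v\ne v_0$ has $|O_v|$ customers, and $v_0$ has $N$ customers. These numbers do not depend on the labeling. Every customer of $v$ has weight $1$ on $A_v$, weight $0$ elsewhere, and no-purchase weight $\gamma>0$.

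Show each customer of $v\ne v_0$ a different single product of $O_v$, and each customer of $v_0$ a different single product of $O_0$. This gives $\mathrm{OPT}\ge m/(1+\gamma)$ for every labeling.

*Any policy.* Fix $v\ne v_0$, and condition on the seed and on the sets $(A_u)_{u\preceq v}$. These determine $y_v$, which is supported on $A_v$ and has total mass at most $|O_v|$.

Exchanging the labels of two products of $A_v$ preserves the distribution of the labeling. It also preserves every $A_u$ with $u\preceq v$, since each of these sets contains $A_v$. Thus every product of $A_v$ lies in $O_0$ with conditional probability $N/|A_v|$. By (4),
$$\mathbb E\sum_{j\notin O_0}y_{vj}\le|O_v|\Big(1-\frac N{|A_v|}\Big)=|O_v|-Nx_v.$$
The products of $O_0$ earn at most $N$, and $v_0$ sells nothing outside $O_0$. Consequently,
$$\mathbb E[\mathrm{Rev}]\le N+\sum_v\big(|O_v|-Nx_v\big)=m\Big(1-\frac{\sum_vx_v}{Z_P(x)}\Big).$$
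Some fixed labeling satisfies the same bound. Let $\gamma\to0$ and let $x$ approach the supremum in (1). Rational $x$ suffice by continuity. ∎

### A.4. Proof of Corollary 1

A chain contains at most one unit from each batch, so $Z_P(x)=\prod_t(1+\sum_s\xi_{st})$. Suppose $x$ is supported on $k$ units of a batch and has total $a$ there. By convexity, that batch's factor is at least
$$\varphi_k(a)=1+\frac{ka}{k-a},$$
with equality for equal coordinates. By Cauchy–Schwarz, for $0<a<k$,
$$\frac{\varphi_k(a)}a=\frac1a+\frac k{k-a}\ge\frac{(1+\sqrt k)^2}{k}=:\frac1{\psi_k},\tag{5}$$
with equality at $a=k/(1+\sqrt k)$.

*Part 1.* Every unit is maximal, and one coordinate must vanish. Thus $\ell(P_{S,1})=\psi_{S-1}$.

*Part 2.* Supporting $x$ on the first batch gives $\ell(P_{S,T})\ge\psi_S$. For the converse, let $h=\ln\varphi_S$ and $a^*=S/(1+\sqrt S)$. Define
$$f(a)=\begin{cases}h(a),&0\le a\le a^*,\\ \ln(a/\psi_S),&a\ge a^*.\end{cases}$$
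By (5), $f\le h$ on $[0,S)$, and $f(a)\ge\ln(a/\psi_S)$ for all $a>0$. The two pieces are tangent at $a^*$, where $f(a^*)=\ln(1+\sqrt S)$. This value exceeds $1$ because $1+\sqrt3>e$.

We show that $g(a)=f(a)-af'(a)$ is nonnegative. For $a\ge a^*$, we have $g(a)=f(a)-1>0$. On $[0,a^*]$, we have $g'(a)=-ah''(a)$, and
$$h''(a)=\frac1{(S-a)^2}-\frac{(S-1)^2}{(S+(S-1)a)^2}$$
is increasing. So $g'$ can change sign only from positive to negative, and $g\ge\min\{g(0),g(a^*)\}=0$ on this interval.

It follows that $f(a)/a$ is nonincreasing, so $f$ is subadditive. If the batch totals $a_t$ have sum $X>0$, then
$$\ln Z_P(x)\ge\sum_th(a_t)\ge\sum_tf(a_t)\ge f(X)\ge\ln(X/\psi_S).$$
Hence $\ell(P_{S,T})\le\psi_S$.

*Part 3.* For $S=1$, the last coordinate vanishes and the ratio in (1) is $(\sum_{t<T}x_t)\prod_{t<T}(1-x_t)$. By the arithmetic–geometric mean inequality, equal coordinates are best. The maximum occurs at $x_t=1/T$ and equals $(1-1/T)^T$.

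Using only one segment shows that $\ell(P_{2,T})\ge\ell(P_{1,T})$. Finally, $\varphi_2(a)=(2+a)/(2-a)\ge e^a$, so $\ell(P_{2,T})\le\sup_XXe^{-X}=1/e$.

The last assertion of the corollary follows because $\psi_1<\psi_2<1/e<\psi_3$ and $\psi_k$ increases with $k$. ∎

### A.5. Proof of Corollary 2

*Part 1.* An order of width $S$ can be partitioned into $S$ chains (Dilworth 1950). Let $X_s$ be the total of $x$ on the $s$-th chain, and let $X=\sum_sX_s$. Count only subsets of these chains, and use $1+\xi_v\ge e^{x_v}$. Then
$$Z_P(x)\ge1+\sum_s(e^{X_s}-1)\ge1+X+\frac{X^2}{2S}\ge X\big(1+\sqrt{2/S}\big).$$
This gives the lower bound on $\rho(P)$.

The upper bound is trivial for $S=1$. For $S\ge2$, deleting one maximal unit leaves $S-1$ pairwise concurrent units. Hence
$$\rho(P)\le1-\psi_{S-1}\le\frac2{1+\sqrt{S-1}}\le\frac2{\sqrt S}.$$

*Part 2.* Suppose the condition holds, and let $x$ vanish at a maximal unit. The remaining units split into singletons and concurrent pairs, with units in different groups comparable. Thus $Z_P(x)$ factors over the groups. A group with total $a$ contributes at least $\varphi_2(a)\ge e^a$, so $\ell(P)\le1/e$.

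Otherwise, after some maximal unit is deleted, a unit $u$ is concurrent with two others. Set $x_u=2/5$, give those two units $3/10$ each, and set all other coordinates to zero. Then $\sum_vx_v=1$ and
$$Z_P(x)\le\Big(\frac{10}7\Big)^2+\frac23=\frac{398}{147}<e.$$
Hence $\ell(P)>1/e$. ∎

### A.6. Proof of Proposition 1

With capacity $c$, the plan $y_s^*$ is locally feasible. Thus $\mathrm{Rev}\ge\max_sr\cdot y_s\ge\mathrm{OPT}/S$.

For tightness, give each segment one customer with no-purchase weight $\gamma$. She has weight $1$ on a private product of price $1$ and on a common product of price $1+2\gamma$. All capacities are $1$. The unique local optimum shows only the common product. Hence $\mathrm{Rev}\le1+2\gamma$, whereas $\mathrm{OPT}\ge S/(1+\gamma)$.

With capacity $c/S$, the plan $y_s^*/S$ is locally feasible and nothing is overbooked. Again $\mathrm{Rev}\ge\mathrm{OPT}/S$. For tightness, take one product with unit price and capacity, and just one customer, with product weight $1$ and no-purchase weight $\gamma$. Then $\mathrm{Rev}\le1/S$ and $\mathrm{OPT}=1/(1+\gamma)$. Let $\gamma\to0$ in both examples. ∎

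### A.7. Proof of Proposition 2

Fix a product and drop its index. The plans are deterministic, so its demand $N$ is a sum of independent Bernoulli variables with mean $D=\sum_vy_v$.

Suppose first that $\Delta=c-D\ge0$. Since $\operatorname{Var}N\le D$, the moment bound of Scarf (1958) gives
$$\mathbb E(N-c)^+=\frac{\mathbb E|N-c|-\Delta}2\le\frac{\sqrt{D+\Delta^2}-\Delta}2\le\frac D{2\sqrt c}.$$
The last step holds because $c\ge1$ implies
$$(\Delta+D/\sqrt c)^2\ge\Delta^2+D(\Delta+D)/c=\Delta^2+D.$$
If $D>c$, keep each request independently with probability $c/D$ and apply the same bound. In both cases,
$$\mathbb E\min\{c,N\}\ge\Big(1-\frac1{2\sqrt c}\Big)\min\{c,D\}.$$
Multiply by the prices, sum over products, and apply Theorem 1.

For the converse, multiply all capacities and customer counts in Appendix A.3 by the given integer. The realized request vector of $v$ is supported on $A_v$ and has total mass at most the number of customers of $v$. It is a function of $(A_u)_{u\preceq v}$ and of randomness independent of the labeling. These are the only properties of $y_v$ used in that proof. ∎

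### A.8. Proof of Theorem 3

If each segment solves its own linear program with capacity $c$, the platform can keep the best segment's plan. This guarantees $\mathrm{OPT}/S$.

**The second guarantee.** Let $\kappa=1-1/d$ and $\beta=1/(\kappa S+1)$. Then $\beta\le1/2\le\kappa$. For a vector $p$ of resource prices, write $p(j)=\sum_{k\in B_j}p_k$.

We claim that each segment has a plan $y\in Y_s$ such that
$$\sum_jy_j\big(r_j-p(j)\big)^+\ge\beta\Big[\sum_jz_j\big(r_j-p(j)\big)-\kappa\,c\cdot p\Big]\tag{6}$$
for all $p\ge0$ and all $z\in Y_s$ with $\tilde Bz\le c$. Such a plan can be selected from the segment's own data.

Given the claim, apply (6) with $z=y_s^*$ and sum over the segments. Since $\tilde B\sum_sy_s^*\le c$, every $p\ge0$ satisfies
$$c\cdot p+\sum_s\sum_jy_{sj}\big(r_j-p(j)\big)^+\ge c\cdot p+\beta\big[\mathrm{OPT}-(1+\kappa S)\,c\cdot p\big]=\beta\,\mathrm{OPT}.$$
By linear programming duality, the minimum of the left side over $p\ge0$ is $\mathrm{Rev}$.

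It remains to prove the claim. Each inequality (6) is affine in $y$, and $Y_s$ is compact and convex. If the system had no solution, some finite subsystem would have none. By the minimax theorem, some mixture of those finitely many inequalities would then fail for every $y\in Y_s$. It therefore suffices to satisfy the expectation of (6) under an arbitrary finitely supported distribution of $(p,z)$.

Take $y=\mathbb Ez$. For each resource $k$, choose $t_k\ge0$ such that
$$\mathbb E(t_k-p_k)^+=\kappa\,\mathbb Ep_k,$$
which is possible by continuity. Since $0\le(\tilde Bz)_k\le c_k$, we have $\mathbb E[(\tilde Bz)_k(t_k-p_k)]\le\kappa c_k\mathbb Ep_k$. The expected bracket in (6) is thus at most $\sum_jy_j(r_j-t(j))$. Because $\beta\le\kappa$, it is enough to show that
$$\mathbb E\big(r_j-p(j)\big)^+\ge\kappa\big(r_j-t(j)\big)\qquad\text{whenever }t(j)<r_j.\tag{7}$$

For $k\in B_j$, let $a_k=t_k/r_j\le1$ and $\mu_k=\mathbb E\min\{p_k/r_j,1\}$. Then
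$$a_k=\mathbb E\min\{p_k/r_j,a_k\}+\kappa\,\mathbb E[p_k/r_j]\ge(a_k+\kappa)\mu_k.$$
Using $1/u\ge2-u$ for $u>0$, we get
$$\mu_k\le1-\frac\kappa{a_k+\kappa}\le(1-\kappa)^2+\kappa a_k=\frac1{d^2}+\kappa a_k.$$
Since $|B_j|\le d$,
$$\mathbb E\big(r_j-p(j)\big)^+\ge r_j\Big(1-\sum_{k\in B_j}\mu_k\Big)\ge r_j\Big(1-\frac1d\Big)-\kappa\,t(j).$$
This is (7).

**The hard instance.** Fix an integer $K\ge2$. For $\nu\in[K]$, let $e^\nu\in\mathbb Z_d^K$ have entry $0$ in coordinate $\nu$ and entry $1$ elsewhere. Let $F_\nu$ be the family of $d$-element sets
$$\{\zeta+ae^\nu:a\in\mathbb Z_d\},\qquad\zeta\in\mathbb Z_d^K,\quad\zeta_\nu\ne0.$$
These sets partition $\{\zeta:\zeta_\nu\ne0\}$, so $|F_\nu|=M:=(d-1)d^{K-2}$. For $\nu'\ne\nu$, every member of $F_{\nu'}$ contains a point whose coordinate $\nu$ is zero. In particular, the families are disjoint.

Take $d^{K-1}+(S-1)(d^K-d^{K-1})$ resources of capacity $1$. Every nonempty set of at most $d$ resources is a product of price $1$. Partition the resources uniformly at random into a common set of size $d^{K-1}$ and $S-1$ equally large private sets.

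For each segment $s<S$, draw $\nu_s$ uniformly from $[K]$. Then draw a uniform injection $\sigma_s$ from $\mathbb Z_d^K$ to the resources that maps $\{\zeta:\zeta_{\nu_s}=0\}$ onto the common set and the remaining points onto private set $s$.

Segment $s<S$ has $M$ customers, with weight $1$ on the $\sigma_s$-images of the members of $\bigcup_\nu F_\nu$. Segment $S$ has $d^{K-1}$ customers, with weight $1$ on the singletons of the common set. All other product weights are zero, and the no-purchase weights are $\gamma$.

The bundles in $\sigma_s(F_{\nu_s})$ are disjoint and private. Assigning these bundles and the common singletons to distinct customers gives
$$\mathrm{OPT}\ge\frac{d^{K-1}+(S-1)M}{1+\gamma}.$$

Given $\nu_s$, the law of $\sigma_s$ is invariant under permutations of the resources. So $\sigma_s$ is a uniform injection, independent of $\nu_s$. The plan of segment $s$ depends only on $\sigma_s$ and the seed, and has total mass at most $M$. Its expected mass on $\sigma_s(F_{\nu_s})$ is therefore at most $M/K$. Every other planned sale uses a common resource. Hence
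$$\mathbb E[\mathrm{Rev}]\le d^{K-1}+(S-1)M/K.$$
Letting $K\to\infty$ and $\gamma\to0$ gives
$$\rho_S^{(d)}\le\frac d{d+(S-1)(d-1)}=\frac1{\kappa S+1/d}.\qquad\blacksquare$$

### A.9. Proof of Theorem 4

Let $W=\theta/(1-\theta)$. The assumption says that $\sum_{j\ge1}w_{ij}\le Ww_{i0}$. Showing everything gives
$$y_{ij}\ge(1-\theta)\frac{w_{ij}}{w_{i0}}\ge(1-\theta)y_{ij}^*,$$
and hence $\mathrm{Rev}\ge(1-\theta)\mathrm{OPT}$.

For the hard instance, use $S$ pairwise concurrent units and leave the others empty. Call $S-1$ of them *regular*. Fix positive integers $a,b$ and $\varepsilon\in(0,W)$, and put $q=a/(a+b)$ and $W'=W-\varepsilon$.

There are $b+(S-1)a$ *ordinary* products, each with price $1$ and capacity
$$\bar c=\frac{W'}{(a+b)(1+qW')}\le\theta.$$
Partition them uniformly at random into $b$ common products and $a$ private products for each regular unit. Each regular unit also has a *premium* product with price $q/\varepsilon$ and capacity $1$.

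All no-purchase weights are $1$. A regular unit has one customer, with weight $\varepsilon$ on its premium product and weight $W'/(a+b)$ on each common product and each of its private products. The remaining unit has one customer per common product, with weight $W$ on that product alone. It can therefore sell out the common products.

Showing each regular customer her premium and private products respects capacity. Thus
$$\mathrm{OPT}\ge(S-1)\frac{q(1+W')}{1+\varepsilon+qW'}+b\bar c.$$

Now consider any policy, and let $y_0$ be a regular customer's no-purchase probability. Her premium sales are at most $\varepsilon y_0$ and earn at most $qy_0$. Given her unit's information, each ordinary product on which she has positive weight is private with probability $q$. Her private products therefore earn at most $q(1-y_0)$ in conditional expectation. Hence
$$\mathbb E[\mathrm{Rev}]\le(S-1)q+b\bar c.$$

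Since $b\bar c=(1-q)W'/(1+qW')$, letting $\varepsilon\to0$ gives
$$1-\rho_\theta(P)\ge\frac{(S-1)q(1-q)W}{(S-1)q(1+W)+(1-q)W}=\left[\frac1{\theta(1-q)}+\frac1{(S-1)q}\right]^{-1}.$$
By Cauchy–Schwarz, the supremum over rational $q\in(0,1)$ is $\big(\theta^{-1/2}+(S-1)^{-1/2}\big)^{-2}$, which is the stated bound. ∎
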